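# Multi-access Coded Caching with Coded Placement: A Lower Rate for Many Users and a Converse for Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $N$ files, $K$ caches of normalized size $\gamma$, and $K$ users, each reading $z\ge2$ cyclically consecutive caches. For every rational $\gamma\in[1/K,1/z]$ we construct a linear scheme whose rate does not depend on $K$ or $N$. For fixed $z$ and $\gamma<1/z$ and large $K$, this rate is strictly below that of Wan, Wei, Cheng and Caire, which is already at most the rate of Sasi and Rajan. The gain over the former approaches a factor of two along a family of parameters. We also prove a converse for linear schemes as $K,N\to\infty$. In this limit and for $\gamma\ge1/(5z-6)$, our rate equals the linear optimum at every corner point, and exceeds it by at most $1/(8(z-1))$ files between corner points. The scheme uses coded placement and sub-packetization exponential in $K$.

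## I. Introduction

Coded caching, due to Maddah-Ali and Niesen [1], stores content before the demands are known so that one later transmission can serve several users. Hachem, Karamchandani and Diggavi [2] extended it to networks in which every user reads several neighboring caches.

Most schemes for these networks store plain sub-files, including that of Sasi and Rajan [3]. The best delivery for the most widely used such placement was recently found in [4]. We show that coding within each file gives a substantially lower rate when there are many users.

*Notations:* For integers $a,b$, $[a,b]=\{a,\dots,b\}$. We write $x^+=\max\{x,0\}$, and $\delta_{uv}$ is the Kronecker delta.

### A. Background and Preliminaries

A server holds independent uniform files $W^0,\dots,W^{N-1}$ of unit size. Each of $K$ caches stores at most $\gamma N$ units. User $u$ reads caches $u,\dots,u+z-1$ modulo $K$ and demands $W^{d(u)}$. The server then broadcasts a message, from which every user must recover its file without error. The rate is the largest message size over all demand vectors.

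A scheme is *linear* if the cache contents and, for each demand vector, the message are linear functions of the library over a finite field. Coding across files is allowed. We write $\mathcal R^*$ for the infimum of the rates of all schemes, and $\mathcal R^*_{lin}$ for that of linear schemes. Throughout,
$$h=z-1\ge1,\qquad n=1/\gamma,\qquad g=n-z.$$

### B. Previous Results

Let $k=K\gamma$ be an integer with $D=K-kz>0$. For $\gcd(k,K)=1$, the main theorem of [3] gives the rate
$$\mathcal R_{SR}=\sum_{j=1}^{D}\frac1{1+\lceil kz/\max\{j,D+1-j\}\rceil}.$$
This improved the rate $D^2/K$ of [5]. The rate $D/(k+1)$ was obtained in [6], and further schemes appear in [7]–[9]. The best rate we know of for general parameters is that of Wan, Wei, Cheng and Caire [4]:
$$\mathcal R_{WWCC}=\frac{D(D+k)}{K(k+1)}=\frac{k}{k+1}\cdot\frac{g(g+1)}{n}.\tag{1}$$
For $N\ge K$, they prove that it is optimal for the cyclically separated placement, and within a factor of two of optimal among uncoded placements.

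Coded placement was used in [2] to obtain rate zero at $\gamma=1/z$. It was also used in [10], [11] for particular parameter ranges, and in [12] for secrecy. Lower bounds for arbitrary placement are given in [2], [13].

### C. Our Contributions

- Theorem 1 gives a new achievable rate for every rational $\gamma\in[1/K,1/z]$, with no coprimality condition.
- Theorem 2 gives an explicit condition under which this rate is strictly below (1). For fixed $z$ and $\gamma<1/z$, the condition holds for all large $K$.
- Theorem 3 shows that, as $K,N\to\infty$, no linear scheme improves the corner points with $\gamma\ge1/(5z-6)$. Theorem 4 compares the rate with arbitrary schemes in the same memory range as $N\to\infty$.

Several ingredients have precedents. Lemma 1 is a form of linear function retrieval [14], and its product structure resembles the alignment used in array codes [15]. The code of Lemma 2 is guided by the theory of dual minimal bases [16], [17]. The converse combines the principal partition of a supermodular function [18], also known as a Harder–Narasimhan filtration, with the successive decoding argument of [19], [20].

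Section II states the results and Section III describes the scheme. Section IV discusses the limitations. Appendix A proves correctness of the delivery, and Appendix B proves the linear converse.

## II. Main Result

Define
$$w_i=\begin{cases}h+i,&1\le i\le2h-1,\\ 2w_{i-h},&i\ge2h,\end{cases}\qquad g_m=\frac1h\sum_{i=1}^m w_i,\qquad n_m=z+g_m.$$
Equivalently,
$$n_m=z+m+\frac{m(m+1)}{2h}\quad(0\le m\le2h-1),\qquad n_m=2n_{m-h}\quad(m\ge2h).$$
In particular $n_0=z$ and $n_{2h-1}=5z-6$. Let $\mu(n)$ be the piecewise linear function with $\mu(n_m)=m$.

**Theorem 1.** *Let $z\ge2$ and let $\gamma$ be rational with $1/K\le\gamma\le1/z$. For every $N$, a linear scheme with coded placement achieves*
$$\mathcal R_{new}(\gamma)=\frac1\gamma-z-\mu\!\left(\frac1\gamma\right).$$
*In particular, the rate $\frac{m(m+1)}{2(z-1)}$ is achievable at $\gamma=1/n_m$ whenever $0\le m\le2z-3$ and $K\ge n_m$.*

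We call $\gamma=1/n_m$ the *corner points*. For $z=2$ they are $\gamma=2^{-j}$, with rate $2^j-j-1$. If $\mu=\mu(n)\le2h-1$ and $\theta$ is the fractional part of $\mu$, linear interpolation gives
$$2h\,\mathcal R_{new}=\mu(\mu+1)+\theta(1-\theta).\tag{2}$$

### A. Comparison with the schemes in [3] and [4]

**Theorem 2.** *Let $k=K\gamma$ be an integer with $k(z-1)\min\{k/2,\,K-kz\}>K$. Then $\mathcal R_{new}<\mathcal R_{WWCC}\le\mathcal R_{SR}$.*

*Proof.* For an integer $j\ge(D+1)/2$ we have $1+\lceil kz/j\rceil\le2+(kz-1)/j\le2K/(D+1)$. Hence $\mathcal R_{SR}\ge D(D+1)/(2K)\ge\mathcal R_{WWCC}$.

Put $r=\mathcal R_{new}=g-\mu>0$. We claim that
$$g(g+1)-rn=\mu(g+1)-rh\ \ge\ rh\min\{g,1/2\}.\tag{3}$$
If $\mu\le1$, then $rh=\mu$ and (3) is immediate. For $\mu\ge1$ it suffices to show $rh\le\frac23\mu(g+1)$.

- If $1\le\mu\le2h-1$, then (2) gives $rh\le\frac9{16}\mu(\mu+1)$.
- If $\mu\ge3h/2$, use $r\le g$.
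- Otherwise $h=1$ and $1<\mu<3/2$. Then $r=3\mu-2\le\frac23(4\mu-1)=\frac23(g+1)$.

The hypothesis says that $h\min\{g,1/2\}>n/k$. So (3) gives $g(g+1)/n>r(1+1/k)$, and (1) completes the proof. ∎

The condition is sufficient but not necessary, as the first row below shows. A dash means that [3] does not apply.

| $(K,z,k)$ | $\mathcal R_{SR}$ | $\mathcal R_{WWCC}$ | $\mathcal R_{new}$ |
|---|---|---|---|
| $(10,2,3)$ | $4/3$ | $7/10$ | $2/3$ |
| $(20,4,3)$ | $5/2$ | $11/10$ | $13/15$ |
| $(27,3,5)$ | $23/6$ | $34/27$ | $19/20$ |
| $(90,3,10)$ | – | $140/33$ | $3$ |
| $(160,11,10)$ | – | $75/44$ | $1$ |

### B. Comparison with all linear schemes

Let $\mathcal R_0$ be the unique solution $r$, with $0\le r\le g$, of $(g-r)(g-r+1)=2hr$.

**Theorem 3.** *Fix $z\ge2$ and $0<\gamma<1/z$. Then*
$$\liminf_{K,N\to\infty}\mathcal R^*_{lin}(\gamma)\ge\begin{cases}n/z-1,&n\le n_1,\\ \mathcal R_0,&n\ge n_1.\end{cases}$$

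**Corollary 1.** *Fix $z\ge2$ and a rational $\gamma$ with $1/(5z-6)\le\gamma\le1/z$. Then*
$$\mathcal R_{new}-\liminf_{K,N\to\infty}\mathcal R^*_{lin}\le\frac1{8(z-1)}.$$
*If moreover $\gamma$ is a corner point or $\gamma\ge1/n_1$, then $\lim_{K,N\to\infty}\mathcal R^*_{lin}=\mathcal R_{new}$.*

*Proof.* For $n\le n_1$ we have $\mathcal R_{new}=n/z-1$. Otherwise consider $2hr-(g-r)(g-r+1)$, which has slope at least $2h$ for $0\le r\le g$. It vanishes at $\mathcal R_0$, and by (2) it equals $\theta(1-\theta)\le1/4$ at $\mathcal R_{new}$. At a corner point $\theta=0$. ∎

### C. Comparison with arbitrary schemes

**Theorem 4.** *Let $\gamma$ be as in Theorem 1, with $\gamma\ge1/(5z-6)$. Then*
$$\liminf_{N\to\infty}\mathcal R^*(\gamma)\ \ge\ \sum_{\ell\ge z}(1-\ell\gamma)^+\ \ge\ z\gamma\,\mathcal R_{new}(\gamma).$$

*Proof.* The first inequality is the argument of [19], [20]. Let $Z_c$ be the content of cache $c$. Decoding users $0,\dots,j-1$ in turn, with $j\le K$, shows that the rate is at least
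$$\sum_{i<j}H\big(W^{d(i)}\mid Z_0,\dots,Z_{i+h},W^{d(0)},\dots,W^{d(i-1)}\big).$$
Average over independent uniform demands. By subadditivity of entropy, term $i$ becomes at least $1-(z+i)\gamma-i/N$.

For the second inequality, let $n_{m-1}\le n\le n_m$ with $1\le m\le2h-1$. Then $\sum_{\ell=z}^{w_m}(n-\ell)=w_m\mathcal R_{new}$, because both sides have slope $m$ in $n$ and agree at $n_m$. Finally, $w_m\ge z$. ∎

For example, take $z=1+m(m+1)/2$ and $n=z+m+1$. Then $\mathcal R_{new}=1$, the sum in Theorem 4 equals $1-\gamma$, and $\mathcal R_{WWCC}=\frac{2k}{k+1}(1-\gamma)$. As $m$ and $k$ grow, the gain over [4] tends to two, and for large libraries the scheme becomes asymptotically optimal among all schemes.

## III. Placement and Delivery Scheme

The scheme has two layers. The first uses a broadcast of size $R$ to supply every cache with its own message of size $\gamma R$. The second chooses these messages so that any $z$ consecutive ones serve the user who reads them.

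Choose a positive integer $q$ such that $qn$ and $q\mu$ are integers, and put
$$\nu=qn,\qquad G=qg,\qquad \rho=G-q\mu=q\,\mathcal R_{new}.$$

### A. Placement Scheme

Let $\mathbb F$ be a sufficiently large finite field of characteristic two, and let
$$\mathcal A=\mathbb F\big[x_{s,j}: s\in\mathbb Z_{qK},\ j\in[0,\nu-1]\big]\big/\big(x_{s,j}^2\big).$$
In characteristic two, the partial derivatives $\partial_{s,j}$ are well defined on $\mathcal A$ and satisfy the Leibniz rule.

Choose distinct $\beta_s\in\mathbb F$, $s\in\mathbb Z_{qK}$, and define row vectors
$$\mathbf a_s=(\beta_s^{\,j}+x_{s,j})_{j\in[0,\nu-1]}.$$
Extend them periodically to $s\in\mathbb Z$. Since $\nu\le qK$, any $\nu$ consecutive rows reduce to an invertible Vandermonde matrix when the variables are set to zero. The variables are nilpotent, so these rows form an invertible matrix over $\mathcal A$.

Each file consists of $q$ *blocks*, and each block is a column vector in $\mathcal A^\nu$. For every block $W$ of every file, cache $c$ stores
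$$\mathbf a_sW,\qquad s\in[qc,qc+q-1].$$
This is a fraction $q/\nu=\gamma$ of the library.

### B. Delivery Scheme

**Lemma 1.** *For each $t\in\mathbb Z_{qK}$, let $\varphi_t$ be any $\mathcal A$-linear form in the entries of the library. There is one vector $X\in\mathcal A^\nu$, an $\mathbb F$-linear function of the library, such that each $\varphi_t$ can be computed from $X$ and the cache that holds row $t$.*

*Proof.* Write $\varphi_s=\sum_{W,j}\lambda_{s,W,j}W_j$, where $W$ runs over all blocks and $W_j$ is the $j$th entry of $W$. Put
$$V_{s,j}=\sum_W\lambda_{s,W,j}W,\qquad X=\sum_{s,j}\partial_{s,j}V_{s,j}.$$
The cache holding row $t$ determines every $\mathbf a_tV_{s,j}$. The vector $\partial_{s,j}\mathbf a_t$ is $\delta_{st}$ times the $j$th unit vector. The Leibniz rule therefore gives
$$\sum_{s,j}\partial_{s,j}(\mathbf a_tV_{s,j})-\mathbf a_tX=\sum_j(V_{t,j})_j=\varphi_t.\qquad∎$$

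The caches are passive: a user performs this computation for each cache that it reads. Applying Lemma 1 $\rho$ times costs $\rho/q=\mathcal R_{new}$ files and supplies $q\rho$ arbitrary forms to each cache.

We treat the $q$ block positions separately. It thus suffices to deliver one block to each user with $\rho$ forms per cache. From now on $W^{d(u)}$ denotes that block. We index users and caches by $\mathbb Z$, with period $K$, and put
$$E_u=[qu-G,\,qu-1],\qquad I_s=\{u:s\in E_u\}.$$
The rows indexed by $E_u$ complete the $qz$ rows of user $u$ to $\nu$ consecutive rows. Each $I_s$ is an interval. Let $\varepsilon_s$ denote the unit vector at coordinate $s$.

**Lemma 2.** *For large $\mathbb F$ there exist*

- *for each $c\in\mathbb Z$, a $\rho$-dimensional space $\mathcal C_c$ of sequences $(y(v))_{v\in\mathbb Z}$, with $y(v)\in\mathbb F^{E_v}$, that vanish outside $[c-h,c]$, and*
- *elements $y^{u,s}_c\in\mathcal C_c$ for all $c,u\in\mathbb Z$ and $s\in E_u$,*

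*such that*
$$\sum_{c=v}^{v+h}y^{u,s}_c(v)=\delta_{uv}\,\varepsilon_s\qquad\text{for all }v\in I_s.\tag{4}$$
*These objects are invariant under shifting $c,u,v$ by $K$ and all row indices by $qK$.*

Let $\mathbf e_s\in\mathcal A^\nu$ be the vector with $\mathbf a_s\mathbf e_s=1$ and $\mathbf a_t\mathbf e_s=0$ for $s<t<s+\nu$. On any $\nu$ consecutive indices the matrix $(\mathbf a_t\mathbf e_s)$ is unitriangular. Hence any $\nu$ consecutive vectors $\mathbf e_s$ form a basis. Let $(f_{c,s})_s$ be the basis dual to $(\mathbf e_s)_{s\in[qc-\nu,\,qc-1]}$.

The server supplies cache $c$ with the $\rho$ coordinates of
$$Y_c=\sum_{s=qc-\nu}^{qc-1}\ \sum_{u\in I_s}f_{c,s}\big(W^{d(u)}\big)\,y_c^{u,s}\ \in\ \mathcal C_c\otimes_{\mathbb F}\mathcal A.\tag{5}$$
By periodicity this is well defined for $c$ modulo $K$. User $v$ decodes from $\sum_{c=v}^{v+h}Y_c(v)$ and its cached symbols. Appendix A proves this claim and Lemma 2, which completes the proof of Theorem 1.

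**Example 1.** Let $z=2$, $\gamma=1/4$, $K\ge4$ and $q=1$. Cache $c$ stores $\mathbf a_cW$ for every file $W\in\mathcal A^4$. Here the second layer can be written directly. One broadcast of the size of a file supplies each cache $c$ with
$$\mathbf a_{c+1}W^{d(c-1)}+\mathbf a_{c-1}W^{d(c)}.$$
User $u$ holds rows $u$ and $u+1$ of all files. It therefore extracts $\mathbf a_{u-1}W^{d(u)}$ from cache $u$ and $\mathbf a_{u+2}W^{d(u)}$ from cache $u+1$. It now has four consecutive rows and decodes. The rate is $1$, whereas (1) tends to $3/2$ as $K\to\infty$.

### C. Sub-packetization Level

A file consists of $q\nu\,2^{qK\nu}$ symbols of $\mathbb F$. For fixed $z$ and $\gamma<1/z$ this is exponential in $K$, as in [4], but with a much larger exponent. The scheme of [3] has polynomial sub-packetization.

## IV. Discussion

Theorem 1 lowers the rates of [3] and [4] when there are many users, at the price of coded placement and large files. It does not improve (1) for every finite system. For example, it gives no gain when $K\gamma=1$.

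Exact optimality is proved only among linear schemes, as $K,N\to\infty$, at the memory sizes listed in Corollary 1. We do not know whether the corner points with $\gamma<1/(5z-6)$ are optimal, or whether nonlinear schemes can do better.

## Appendix A: Proof of Correctness of the Delivery Scheme

### A. Decoding

By (5), user $v$ obtains a finite sum $\sum_{u\in\mathbb Z}L_u(W^{d(u)})$, where each $L_u:\mathcal A^\nu\to\mathcal A^{E_v}$ is $\mathcal A$-linear. For every $c\in[v,v+h]$ we have $E_v\subseteq[qc-\nu,qc-1]$. So for $s\in E_v$, the vector $L_u(\mathbf e_s)$ is zero if $u\notin I_s$, and is the left side of (4) otherwise. Thus
$$L_u(\mathbf e_s)=\delta_{uv}\varepsilon_s\qquad(s\in E_v).$$

The vectors $\mathbf e_s$, $s\in E_v$, are annihilated by all rows of user $v$. By unitriangularity on $E_v$, they form a basis of the common kernel of these rows.

For each block $W$, the user computes a vector $\widehat W$ that has the same values as $W$ on its rows. Then $W-\widehat W=\sum_{s\in E_v}\alpha_s(W)\mathbf e_s$ for some coefficients $\alpha_s(W)$. Subtracting $\sum_uL_u(\widehat W^{d(u)})$ from the received sum leaves $(\alpha_s(W^{d(v)}))_{s\in E_v}$. This determines $W^{d(v)}$.

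### B. An assignment of intervals

Let $\mathcal J_m$ be the set of intervals $[a,b]\subset\mathbb Z$ with $b-a+h\in\{w_1,\dots,w_m\}$. We call $b-a+h$ the *weight* of the interval. The $w_i$ are strictly increasing, so exactly $m$ members of $\mathcal J_m$ end at each point. Exactly $w$ intervals of weight $w$ meet $[1,h]$, so exactly $hg_m$ members of $\mathcal J_m$ do.

**Lemma 3.** *Let $T\subseteq[1,h]$ have $p\ge1$ elements. At least $pg_m$ members $J$ of $\mathcal J_m$ can be given distinct ordered pairs $(u,v)$ with $u\in T$, $u\ne v$ and $u,v\in J$.*

*Proof.* **Case (i): $m\le2h-1$.** There are $2mp$ pairs with $u\in T$ and $1\le|u-v|\le m$. Give $(u,v)$ to the interval with endpoints $u$ and $v$, except when $v\in T$ and $v<u$.

In that exceptional case, give it to $[u-h,v+h]$ if $2h-(u-v)\le m$, and leave it unused otherwise. This interval contains $[1,h]$, has no endpoint in $[1,h]$, and determines $(u,v)$. So no interval is used twice.

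An unused pair has $u,v\in T$ and $0<u-v\le m'$, where $m'=\min\{m,2h-1-m\}$. The number of unused pairs is therefore at most
$$\sum_{i=0}^{p-1}\min\{i,m'\}\le\frac ph\sum_{i=0}^{h-1}\min\{i,m'\}=\frac{p\,m(2h-1-m)}{2h}.$$
Subtracting this from $2mp$ leaves $pg_m$.

**Setup for $m\ge2h$.** Keep the assignment of Case (i) for $\mathcal J_{2h-1}$. It uses all $p(4h-2)$ pairs with $0<|u-v|<2h$.

Call the other $e=m-2h+1$ weights *long*. They are the $e$ smallest numbers $2^jc$ with $j\ge1$ and $c\in[2h,3h-1]$. The interval $[v+h-w,v]$ of weight $w$ meets $[1,h]$ exactly when $1\le v\le w$. For long $w$, call it a *right* interval if $w/2<v\le w$.

We give right intervals pairs $(u,v)$ in which $v$ is the right endpoint and $v-u\ge2h$. The reflection $x\mapsto h+1-x$ exchanges the right intervals with the other long intervals that meet $[1,h]$. Applying the same procedure to the reflected set $T$ and reflecting back handles those, using pairs with $u-v\ge2h$.

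**Case (ii): $1\le e\le p$.** Each long weight is $2c$ with $c\in[2h,3h-1]$. For $u\in T$, give $(u,u+c)$ and $(u,u+2c-h)$ to the intervals of weight $2c$ that end at $u+c$ and at $u+2c-h$. These are $2p$ distinct right intervals, each containing its $u$. The offsets $c<3h$ and $2c-h\ge3h$ are all different, so no pair is repeated.

The $c-2h$ intervals of weight $2c$ with $c+h<v\le2c-h$ contain $[1,h]$ and have $v>3h$. At most $e\le p$ long intervals end at any $v$, so each of them can take a free pair $(u,v)$. Counting both sides, weight $2c$ contributes $2(2p+c-2h)\ge 2cp/h$ intervals. Summing over the weights gives at least $pg_m$.

**Case (iii): $e>p$.** Put $\omega_\ell=w_{m+1-\ell}$, so that $\omega_1,\dots,\omega_p$ are long. We treat each right endpoint $v$ separately.

1. Let $2h<v\le3h$. There are $\min\{e,v-2h\}$ right intervals ending at $v$, and all contain $[1,h]$. There are at most $\min\{p,v-2h\}$ pairs $(u,v)$ with $u\in T$ and $v-u\ge2h$. So all these pairs can be used. Over this range of $v$ they number $\sum_{u\in T}(h+1-u)$.
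2. Let $3h<v\le\omega_1/2$. For each $c\in[2h,3h-1]$, exactly one long weight $2^jc$ lies in $[v,2v-1]$. This gives $h$ right intervals ending at $v$, with distinct left endpoints at most $h$. The one with the $u$th smallest left endpoint contains $u$. So all $p$ pairs can be used.
3. Let $v>\max\{3h,\omega_1/2\}$. Consider the intervals of weights $\omega_1,\dots,\omega_p$ ending at $v$. Each one whose left endpoint is some $u\in T$ takes $(u,v)$. Each one whose left endpoint is at most $0$ then takes a free pair.

At each $v>3h$, we have thus used at least as many pairs as there are $\ell\le p$ for which $v+h-\omega_\ell$ is nonpositive or lies in $T$. Summing over $v>3h$ gives $\sum_{\ell\le p}(\omega_\ell-4h+p)$. Together with the reflected side and $\mathcal J_{2h-1}$, the number of intervals assigned is at least
$$\Theta=p(4h-2)+p(h+1)+2\sum_{\ell\le p}(\omega_\ell-4h+p)=2\sum_{\ell\le p}(\omega_\ell+2\ell)-p(3h+3).$$

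If $e<h$, then $\omega_\ell+2\ell=4h+2e$ for $\ell\le p$. Hence
$$\Theta/p=5h+4e-3\ \ge\ 4h-2+4e+e(e-1)/h=g_m.$$

If $e\ge h$, we use $hn_m=2(\omega_1+\dots+\omega_h)$. This identity holds at $m=2h-1$ and persists because $w_m=2(w_m-w_{m-h})$. It gives
$$g_m=\frac2h\sum_{\ell\le h}(\omega_\ell+2\ell)-(3h+3).$$
The numbers $\omega_1>\dots>\omega_h$ are even, so $\omega_\ell+2\ell$ is nonincreasing. Therefore $\Theta\ge pg_m$. ∎

### C. Proof of Lemma 2

Choose $m_1,\dots,m_q\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with sum $q\mu$. Then $\sum_ig_{m_i}=G$.

We form an infinite parity-check matrix. Its rows are indexed by the disjoint union of $\mathcal J_{m_1},\dots,\mathcal J_{m_q}$, and its columns by the pairs $(u,s)$ with $s\in E_u$. The entry in row $J$ and column $(u,s)$ is an indeterminate if
$$u\in J\quad\text{and}\quad J\not\subseteq I_s,\tag{6}$$
and is zero otherwise. Indeterminates are identified under the shift by $K$ and are otherwise distinct.

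*Every window is invertible.* For a window of $h$ consecutive users, take its $hG$ columns and the $hG$ rows that meet it. We verify Hall's condition for this square matrix. By translation, assume that the window is $[1,h]$.

Let $\mathcal S$ be a nonempty set of its columns, and let $T$ be the set of users occurring in $\mathcal S$. For $u\in T$, let $H_u$ be the intersection of the intervals $I_s$ with $(u,s)\in\mathcal S$. Exactly $G-q(|H_u|-1)$ indices $s$ satisfy $I_s\supseteq H_u$. Hence
$$|\mathcal S|\le G|T|-q\sum_{u\in T}(|H_u|-1).\tag{7}$$
Apply Lemma 3 to each $\mathcal J_{m_i}$. At least $g_{m_i}|T|-\sum_{u\in T}(|H_u|-1)$ of its intervals receive a pair $(u,v)$ with $v\notin H_u$. Each such interval satisfies (6) for some column of $\mathcal S$. Summing over $i$ and comparing with (7) proves Hall's condition.

Since $h<K$, the indeterminates within a window are distinct, so its determinant is a nonzero polynomial. Up to the shift there are only $K$ windows. For large $\mathbb F$ we can therefore assign values that make all the window matrices invertible.

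*The spaces $\mathcal C_c$.* Let $\mathcal C_c$ consist of the sequences supported on $[c-h,c]$ that satisfy all checks, and put $a=c-h$. The $q\mu$ rows ending at $a$ meet the window $[a,a+h-1]$ only at $a$. Their restrictions to user $a$ are therefore independent, and have a common kernel $N_a\subseteq\mathbb F^{E_a}$ of dimension $\rho$.

Given $y(a)\in N_a$, invertibility of the window $[a+1,a+h]$ gives a unique extension to a member of $\mathcal C_c$. Thus $y\mapsto y(a)$ is an isomorphism $\mathcal C_{a+h}\to N_a$.

*The elements $y_c^{u,s}$.* Let $I_s=[a,b]$ and set $y(v)=\delta_{uv}\varepsilon_s$ on $I_s$. By (6), all checks contained in $I_s$ hold. Set $y=0$ outside $[a-h,b]$, and choose $y$ on the window $[a-h,a-1]$ so that all checks meeting that window hold. Now $y$ satisfies every check that ends at or before $b$.

For $j=a-h,\dots,b$ in turn, the current sequence vanishes to the left of $j$, so its value at $j$ lies in $N_j$. Subtract the member of $\mathcal C_{j+h}$ with this value, and call it $y_{j+h}^{u,s}$. The checks ending at or before $b$ remain satisfied. Set the other $y_c^{u,s}$ to zero.

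The final remainder vanishes at every $v\le b$, which proves (4). Every step commutes with the shift by $K$. ∎

## Appendix B: Proof of Theorem 3

Take linear schemes with $K,N\to\infty$ whose rates tend to a finite limit $R$. Fix $\eta>0$ and positive integers $I,J$, and put $r_i=i\eta$ for $0\le i\le I$.

For a scheme with file length $B$, identify files, caches and messages $X_{\mathbf d}$ with subspaces of the $NB$-dimensional space of linear forms on the library. Decodability says that $W^{d(u)}$ lies in the sum of $X_{\mathbf d}$ and the caches of user $u$. Draw the demands independently and uniformly. For a subspace $S$, put
$$|S|=\frac{\dim S}{NB},\qquad \xi(S)=\frac{\dim(X_{\mathbf d}\cap S)}{B}.$$
The function $|\cdot|$ is modular and $\xi$ is supermodular.

### A. A filtration of the library

Let $\ell=\lfloor\sqrt K\rfloor$, and take $Q=\lfloor K/(2\ell)\rfloor$ disjoint groups of $2\ell$ consecutive users. Let $\mathcal F_t$ denote the demands of the first $t$ groups, and put
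$$\Phi_t(r)=\max_P\big\{\mathbb E[\xi(P)\mid\mathcal F_t]-r|P|\big\}.$$
These values lie between $0$ and the rate, and $\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\ge\Phi_t$. By telescoping, some $t<Q$ and some value of $\mathcal F_t$ satisfy
$$\sum_{i=1}^I\big(\mathbb E[\Phi_{t+1}(r_i)\mid\mathcal F_t]-\Phi_t(r_i)\big)=O(1/Q)=o(1).$$
Condition on this value from now on, and write $F_r(P)=\mathbb E\xi(P)-r|P|$.

If $r\le r'$ and $P,P'$ maximize $F_r,F_{r'}$ respectively, then
$$F_r(P+P')-F_r(P)\ge F_r(P')-F_r(P\cap P')\ge F_{r'}(P')-F_{r'}(P\cap P')\ge0.$$
So each $F_{r_i}$ has a largest maximizer $P_i$. Moreover $P_0\supseteq\dots\supseteq P_I$, and $P_0$ is the whole space. By the choice of $t$, every subspace $S$ determined by the demands of group $t+1$ satisfies
$$\mathbb E[\xi(S)-r_i|S|]\le F_{r_i}(P_i)+o(1).\tag{8}$$

Put $p_i=|P_{i-1}|-|P_i|$ and $c_i=1-|P_i|$. Maximality gives $\mathbb E\xi(P_{i-1})-\mathbb E\xi(P_i)\ge r_{i-1}p_i$ and $\mathbb E\xi(P_I)\ge r_I|P_I|$. Up to $o(1)$, it follows that
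$$\sum_ip_ir_i\le R+\eta,\qquad \sum_ip_i=c_I\ge1-R/r_I.\tag{9}$$

### B. Inequalities for consecutive users

Number the users of group $t+1$ as $1,\dots,2\ell$, and draw $v$ uniformly from $[0,\ell-1]$. For $j\le J$, let $S_j$ be the sum of the caches and demanded files of users $v+1,\dots,v+j$, with $S_0=0$. Define
$$a_i(j)=\mathbb E[\xi(P_i+S_j)-\xi(P_i)],\qquad b_i(j)=\mathbb E|P_i+S_j|-|P_i|.$$
Pass to a subsequence along which these finitely many bounded quantities and the $p_i$ converge, and keep the same symbols for the limits. We claim that, for $i,j\ge1$,
$$a_i(j)-a_i(j-1)\ge c_i-b_i(j),\tag{10}$$
$$a_i(j)-a_{i-1}(j)\le r_i\big(b_i(j)-b_{i-1}(j)\big),\tag{11}$$
$$b_i\text{ is concave in }j,\qquad b_i(j)\le\gamma(j+h).\tag{12}$$

For (10), let $S'$ be the sum of $P_i$, $S_{j-1}$ and the caches of user $v+j$. Let $W$ be that user's demanded file, so that $S'+W=P_i+S_j$. By decodability, $X_{\mathbf d}\cap(S'+W)$ maps onto $(S'+W)/S'$. The kernel contains $X_{\mathbf d}\cap(P_i+S_{j-1})$. The choice of $W$ is independent of $S'$, and the $N$ files span the whole space. So the expected dimension of the quotient is at least $B(1-\mathbb E|S'|)\ge B(c_i-b_i(j))$.

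For (11), let $S^*=(P_i+S_j)\cap P_{i-1}$. Supermodularity bounds the left side by $\mathbb E[\xi(S^*)-\xi(P_i)]$. Modularity gives $\mathbb E|S^*|-|P_i|=b_i(j)-b_{i-1}(j)$. Now apply (8) for each $v$.

For (12), apply submodularity of the dimension of a sum to the user sets $[v+1,v+j]$ and $[v+2,v+j+1]$. Shifting $v$ by one changes each average by at most $1/\ell$. This gives $b_i(j+1)+b_i(j-1)\le2b_i(j)$ in the limit. Finally, $|S_j|\le\gamma(j+h)+j/N$.

### C. Combining the inequalities

Let
$$\Lambda(x)=\sum_{j\ge1}j\min\{1,(x-j+1)^+\}.$$
This is the convex piecewise linear interpolation of $x(x+1)/2$ at the integers. It satisfies $x^2/2\le\Lambda(x)\le(x+\frac12)^2/2$, and $\Lambda(x)<x^2$ for $x>1$.

Fix $\sigma>1$, and take $J>2\sigma+1$. For $r>0$, the equation
$$\Lambda(x)+rx=\sigma(x+r)\tag{13}$$
has a unique positive root $x(r)$. The root lies strictly between $\sigma$ and $2\sigma$, and decreases continuously with $r$.

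Put $y=x+r=(x^2-\Lambda(x))/(x-\sigma)$. Away from the integers,
$$\frac{dy}{dx}=\frac{2x-\lceil x\rceil-y}{x-\sigma}<0,$$
so $y$ increases with $r$. Write $x_i,y_i$ for the values at $r_i$, and define for $i,j\ge1$
$$\tau_i(j)=\frac{\min\{1,(x_i-j+1)^+\}}{y_i},\qquad \pi_i(j)=\tau_i(j)+r_i\big(\tau_i(j)-\tau_i(j+1)\big).$$
The weights $\tau_i(j)$ are nonincreasing in both indices. By (13), $\pi_i$ is a probability distribution with mean $\sigma$.

The distribution function of $\pi_i$ equals $j/y_i$ for $j\le x_i-1$, and equals $1$ for $j\ge x_i$. It is therefore at least that of $\pi_{i+1}$ for $j\le x_{i+1}-1$, and at most that of $\pi_{i+1}$ for $j\ge x_{i+1}$. At most one integer lies between these ranges. A single crossing with equal means implies, by summation by parts, that
$$\langle\pi_i,b\rangle\le\langle\pi_{i+1},b\rangle\quad\text{for every concave }b.\tag{14}$$

Let $\Delta_i(j)\ge0$ be the left side of (10) minus its right side, so that $\Delta_0=0$. Since $\tau_i(j)$ is nonnegative and nonincreasing in $i$,
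$$\sum_{i,j}\tau_i(j)\big(\Delta_i(j)-\Delta_{i-1}(j)\big)\ge0.$$
Sum by parts in $j$ and use (11). Then use (14), (12) and Jensen's inequality. This gives
$$\sum_ip_i\frac{x_i}{y_i}\le\sum_i\langle\pi_i,b_i-b_{i-1}\rangle\le\langle\pi_I,b_I\rangle\le\gamma(\sigma+h).$$
With $u_i=r_i/y_i$, this reads
$$\sum_ip_iu_i\ge c_I-\gamma(\sigma+h).\tag{15}$$

### D. Completion of the proof

Put $u=r/y$. From (13) and $\Lambda(x)\le(x+\frac12)^2/2$ we obtain
$$(1-u^2)y^2-(2\sigma-1+u)y+\tfrac14\ge0.\tag{16}$$
This quadratic in $y$ is negative at $1/2$, and $y>1$. So $y$ is at least its larger root. Hence $r_i\ge\psi(u_i)$, where
$$\psi(u)=\frac{(2\sigma-1)u+u^2+\sqrt{4\sigma(\sigma-1)u^2+(4\sigma-2)u^3+2u^4}}{2(1-u^2)},\qquad 0\le u<1.$$
The square root is a Euclidean norm of nonnegative increasing convex functions. So $\psi$ is a product of two nonnegative increasing convex functions, and is itself increasing and convex, with $\psi(0)=0$.

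By (9) and Jensen's inequality, $R+\eta\ge\psi(\sum_ip_iu_i)$. Apply (15), and let $\eta\to0$ and $I\eta\to\infty$. Provided that $\gamma(\sigma+h)<1$, we get
$$R\ge\psi\big(1-\gamma(\sigma+h)\big).\tag{17}$$

Suppose that $n\ge n_1$. Put $r=\mathcal R_0$ and $\mu_0=g-r$, so that $\mu_0\ge1$ and $\mu_0(\mu_0+1)=2hr$. Choose
$$x=\mu_0+\tfrac12,\qquad y=x+r,\qquad \sigma=\frac{(\mu_0+1)^2/2+rx}{y}.$$
Then $\sigma>1$, and (16) holds with equality at $u=r/y$. Hence $\psi(r/y)=r$. The relation $\mu_0(\mu_0+1)=2hr$ is equivalent to $nx=(\sigma+h)y$, that is, to $1-\gamma(\sigma+h)=r/y$. So (17) gives $R\ge\mathcal R_0$.

Suppose that $n\le n_1$. Use instead $\sigma=x_i=1$ and $y_i=1+r_i$. Every $\pi_i$ is then the point mass at $1$, so (15) still holds. Now $r_i=\psi(u_i)$ for the increasing convex function $\psi(u)=u/(1-u)$. The argument for (17) gives $R\ge\psi(1-z\gamma)=n/z-1$. ∎
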